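\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Unequal Gladiators against a Uniform Team, and Minimum Outage for Correlated Rayleigh MISO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

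\begin{abstract}
We study the gladiator game of Rinott, Scarsini and Yu when the $m$ members of one team differ in talent, so that a unit of strength has its own price $p_i$ for each of them. Against a team that divides its strength equally, a best response maximizes $\PP(\sum a_iX_i>T)$ on the simplex $\sum p_ia_i=c$, where the $X_i$ are i.i.d.\ exponential and $T$ is an independent Gamma variable with integer shape. For constant $T$ this is the minimum outage problem for a Rayleigh channel with one receive antenna and arbitrarily correlated transmit antennas. There can be $2^m-1$ local maxima. For both kinds of $T$ and all prices, we prove that each open face of the simplex contains at most one local maximum, which moves with the budget according to an explicit algebraic differential equation. The global maximum is one of $m$ such points, and the number of gladiators it uses is nondecreasing in the budget. A water-filling formula gives the budget at which the $k$-th gladiator enters, within a factor $1+1/k$. We deduce all equilibria of the game when the opposing team has equal talents and is at least as strong as the first team can be.

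\bigskip
\noindent\emph{OR/MS subject classification}: Primary: games/group decisions--noncooperative; secondary: probability--distribution comparisons; programming--nonlinear.
\end{abstract}

\section{Introduction}\label{se:intro}

In the Colonel Blotto game of \citet{Bor21} and \citet{GW50} two commanders divide fixed resources among several contests. The classical solutions, up to that of \citet{Rob06}, rely heavily on symmetry among the contests, and a recurring question is what remains when the symmetry is removed \citep[see][]{KR21}.

\citet{RSY12} introduced a Blotto game based on the gladiator model of \citet{KLN84}. Two coaches divide their teams' strength among the members, who then fight one duel at a time until a team has nobody left. In equilibrium the stronger team divides its strength equally among all its members, and the weaker team divides it equally among some of them. The core of the analysis is the problem
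\begin{equation}\label{eq:problem}
\text{maximize}\quad \PP\Big(\sum_{i=1}^m a_iX_i>T\Big)\quad\text{subject to}\quad a_i\ge0,\ \ \sum_{i=1}^m p_ia_i=c,
\end{equation}
in the symmetric case $p_1=\dots=p_m$. Here the $X_i$ are i.i.d.\ exponential variables and $T$ is an independent Gamma variable that represents the opposing team.

When $T$ is a constant, \eqref{eq:problem} is the problem of minimizing the outage probability of a Rayleigh fading channel with $m$ transmit antennas and one receive antenna (a MISO channel). Equal prices correspond to i.i.d.\ channel gains. In that case \citet{Tel99} conjectured that an equal division among a subset is optimal, and \citet{AHT13} proved it; see also \citet{JB07}. For correlated antennas the prices are the reciprocals of the eigenvalues of the channel covariance. It is known that one should transmit along the eigenvectors, both for the mean rate \citep{VM01} and for the outage probability \citep{MS03,XGA05}. For the mean rate the remaining choice of powers is a concave program. For the outage probability it is \eqref{eq:problem}, which can have $2^m-1$ local maxima. We know of no earlier description of its local or global solutions for general $m$ and general prices that goes beyond necessary conditions and special regimes.

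In this paper we analyze \eqref{eq:problem} for all prices and budgets, when $T$ is a constant or a sum of $n\ge2$ i.i.d.\ exponential variables. (The case $n=1$ is classical water-filling.) In the language of the game, the opposing team is uniform and our gladiators have unequal talents. We show the following.
\begin{enumerate}[(i)]
\item For every set of gladiators there is at most one locally optimal allocation that uses exactly that set. It exists if and only if the budget exceeds a critical value, and it solves an explicit algebraic differential equation in the budget.
\item Up to exchanges of equally talented gladiators, every optimal allocation is one of $m$ candidates, and the optimum is unique for all but at most $m-1$ budgets.
\item The optimal number of gladiators is nondecreasing in the budget.
\item The budget at which the $k$-th gladiator enters lies between two explicit quantities whose ratio is at most $1+1/k$.
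\item If the opposing team has equal talents and is at least as strong as ours can be, then equal division is a strictly dominant strategy for it. Hence (i)--(iv) describe all equilibria.
\end{enumerate}
For equal prices, (i) contains the equal division theorems of \citet{AHT13} and \citet{RSY12}. For the correlated channel, (iii) says that the optimal transmit rank is nondecreasing in the power.

The earlier proofs move strength between two coordinates and study the mode of a Gamma convolution. This technique goes back to \citet{BDHP87} and \citet{SB03} and was developed further by \citet{RS15} and \citet{Yu17}. We start from the same differentiation identity. With unequal prices there is no symmetric candidate to aim for, so we use the identity to diagonalize the whole Hessian. The directions that diagonalize it come from the roots of a secular equation of the type studied by \citet{Gol73}. The main step is a third-order inequality at the points where the Hessian degenerates. It shows that, as the budget grows, a local maximum on a face can appear but can never disappear. Uniqueness then follows from the large budget limit, where the problem is convex.

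Section~\ref{se:model} defines the game and Section~\ref{se:main} gives its best responses and equilibria. The results on \eqref{eq:problem} are stated in Section~\ref{se:inequalities}, and all these theorems are proved in Section~\ref{se:proofs}. Section~\ref{se:monotonicity} collects monotonicity properties, including the result for correlated antennas. Section~\ref{se:extensions} discusses what is left open.

\section{The model}\label{se:model}

Team $A$ has $m$ gladiators and a budget $c_A>0$. A unit of strength for its $i$-th gladiator costs $p_i$, where
\[
0<p_1\le p_2\le\dots\le p_m .
\]
Thus $1/p_i$ measures talent. The coach of $A$ chooses a vector of strengths in $\cA(\bp,c_A)$, where
\[
\cA(\bp,c)=\Big\{\ba\in\RR_+^m:\ \sum_{i=1}^m p_ia_i=c\Big\}.
\]
Team $B$ has $n\ge2$ equally talented gladiators. Its coach simultaneously chooses $\bb\in\RR_+^n$ with $\sum_j b_j=c_B$, where $c_B>0$. We write $\bb^*=(c_B/n,\dots,c_B/n)$ and call this allocation \emph{uniform}.

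A gladiator is \emph{active} if his strength is positive. The active gladiators of each team enter the arena in a fixed order. In a duel, strength $a$ beats strength $b$ with probability $a/(a+b)$, independently of the past. The loser is eliminated, and the winner meets the next opponent with his strength unchanged. A team loses when it has no active gladiator left. We denote by $G_{m,n}(\ba,\bb)$ the probability that $A$ wins, and by $\mathcal G(\bp,n,c_A,c_B)$ the zero-sum game in which $A$ receives $G_{m,n}-1/2$. The game of \citet{RSY12} is the case $p_1=\dots=p_m=1$.

Two allocations of team $A$ are \emph{equivalent} if they differ by a permutation of gladiators with equal prices.

\section{Main results}\label{se:main}

The first theorem describes the best responses to the uniform allocation. It puts no restriction on the budgets.

\begin{theorem}\label{th:response}
Fix $\bp$, $n\ge2$ and $c_B$, and let team $B$ play $\bb^*$.
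\begin{enumerate}[\rm(a)]
\item For each $k$ and $c_A$, the restriction of $G_{m,n}(\cdot,\bb^*)$ to the allocations whose active gladiators are $1,\dots,k$ has at most one local maximizer, $\ba^{(k)}(c_A)$. Every best response is equivalent to one of these.
\item There are thresholds $0=\tau_1<\tau_2\le\dots\le\tau_m<\tau_{m+1}=\infty$ such that, for $\tau_k<c_A<\tau_{k+1}$, the only best response up to equivalence is $\ba^{(k)}(c_A)$.
\item For $2\le k\le m$,
\[
\frac{k}{k+1}(n-1)p_k+\sum_{i<k}(p_k-p_i)\ \le\ \frac{n\tau_k}{c_B}\ \le\ (n-1)p_k+\sum_{i<k}(p_k-p_i).
\]
\end{enumerate}
\end{theorem}

The largest total strength that team $A$ can buy is $c_A/p_1$. For unit prices the hypothesis of the next theorem is therefore the assumption $c_A\le c_B$ of \citet[Theorem~3.1]{RSY12}.

\begin{theorem}\label{th:Nash}
Assume that $c_A/p_1\le c_B$. Then $\bb^*$ is the unique best response of team $B$ to every allocation of team $A$. Consequently the equilibria of $\mathcal G(\bp,n,c_A,c_B)$, pure or mixed, are the profiles in which $B$ plays $\bb^*$ and $A$ uses only best responses to $\bb^*$. If moreover $\tau_k<c_A<\tau_{k+1}$, these are the allocations equivalent to $\ba^{(k)}(c_A)$, and the value is $G_{m,n}(\ba^{(k)}(c_A),\bb^*)-1/2$.
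\end{theorem}

For unit prices, Theorem~\ref{th:response}(c) says that the whole team is active if $c_B<nc_A/(n-1)$, and that a single gladiator is active if $c_B>3nc_A/(2(n-1))$. These are the two constants found by \citet{RSY12}.

\section{Probability inequalities}\label{se:inequalities}

Throughout, $X_i$, $Y_j$, $Z$ and $Z'$ are independent exponential variables with mean one. The game is connected to \eqref{eq:problem} by the following result.

\begin{proposition}[\citealp{KLN84}]\label{pr:KLN}
$G_{m,n}(\ba,\bb)=\PP\big(\sum_i a_iX_i>\sum_j b_jY_j\big)$.
\end{proposition}

We treat two kinds of threshold $T$ together, using two parameters $t$ and $b$:
\begin{enumerate}
\item[(G)] $T=b\sum_{j=1}^nY_j$, with $n\ge2$, $b>0$ and $t=nb$;
\item[(C)] $T=t>0$, and $b=0$.
\end{enumerate}
Put $G(\ba)=\PP(\sum_ia_iX_i>T)$. For a nonempty $J\subseteq\{1,\dots,m\}$, let $\cA_J(\bp,c)$ be the open face of $\cA(\bp,c)$ on which the set of positive coordinates is $J$. Define the rational functions
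\begin{equation}\label{eq:Rl}
R(x)=1-\frac{t}{x+b}+\sum_i\frac{a_i}{x-a_i},\qquad \ell_r(x)=\frac{x+b}{r-x}.
\end{equation}

\begin{theorem}\label{th:face}
Assume {\rm(G)} or {\rm(C)}. For every nonempty $J$ there is $c_J\in[0,\infty)$ such that the restriction of $G$ to $\cA_J(\bp,c)$ has no local maximizer if $0<c\le c_J$, and exactly one, $\ba^J(c)$, if $c>c_J$. This maximizer is nondegenerate and analytic in $c$. Its coordinates $a_i$, $i\in J$, have the following properties, where $z_i=p_ia_i/c$.
\begin{enumerate}[\rm(a)]
\item $a_i>a_j$ if and only if $p_i<p_j$.
\item $z_i\to1/|J|$ as $c\to\infty$.
\item With $r$ running over the positive roots of $\sum_{j\in J}z_j\ell_r(a_j)=0$,
\begin{equation}\label{eq:flow}
\frac{\dd\log z_i}{\dd\log c}=\sum_r\frac{1-R(r)}{R(r)}\,\frac{\ell_r(a_i)}{\sum_{j\in J}z_j\ell_r(a_j)^2}.
\end{equation}
There is one root between any two consecutive distinct values of the $a_j$, there are no others, and $0<R(r)<1$ at each root.
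\end{enumerate}
\end{theorem}

For $J=\{1,\dots,k\}$ we write $\ba^{(k)}$ and $c_k$ in place of $\ba^J$ and $c_J$. Put
\[
L_k=\frac{k}{k+1}(t-b)p_k+b\sum_{i<k}(p_k-p_i),\qquad U_k=(t-b)p_k+b\sum_{i<k}(p_k-p_i).
\]
Both sequences are nondecreasing in $k$.

\begin{theorem}\label{th:global}
Assume {\rm(G)} or {\rm(C)}.
\begin{enumerate}[\rm(a)]
\item Every maximizer of $G$ on $\cA(\bp,c)$ is equivalent to $\ba^{(k)}(c)$ for some $k$ with $c>c_k$.
\item If some maximizer for the budget $c$ has $l$ positive coordinates, then every maximizer for every larger budget has at least $l$.
\item Let $\tau_k$ be the infimum of the budgets for which some maximizer has at least $k$ positive coordinates, and let $\tau_{m+1}=\infty$. For $\tau_k<c<\tau_{k+1}$ the only maximizer up to equivalence is $\ba^{(k)}(c)$. Moreover $L_k\le\tau_k\le U_k$ for $2\le k\le m$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{se:proofs}

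We first study the marginal value of an extra gladiator and use it to diagonalize the Hessian of $G$. We then examine degenerate critical points and prove Theorem~\ref{th:face}. Three more lemmas lead to Theorem~\ref{th:global}, and the theorems on the game come last.

Let $D=\sum_i\gamma_iX_i-t_0$ be a finite sum with nonzero coefficients. Assume either that $t_0=0$ and both signs occur among the $\gamma_i$, or that $t_0>0$ and all $\gamma_i$ are positive. The density $f$ of $D$ is bounded, and it is continuous and positive at $0$. For real $x,y$ define
\[
\phi(x)=\EE f(-xZ),\qquad K(x,y)=\EE f(-xZ-yZ'),\qquad \psi=1/\phi .
\]
The function $\phi$ is positive, jointly continuous in $x$ and the $\gamma_i$, and analytic in $x\ne0$. We write $\phi[x,y]=(\phi(x)-\phi(y))/(x-y)$ and $\phi[x,x]=\phi'(x)$, and likewise for other functions. The first lemma is a form of the identity in \citet[Lemma~5.1]{RSY12}.

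\begin{lemma}\label{le:identities}
For real $x$ and $y\ne0$,
\begin{gather}
x\phi(x)=\PP(D+xZ>0)-\PP(D>0),\label{eq:extra}\\
K(x,y)=\phi(x)+y\phi[x,y],\label{eq:K}\\
\frac{\partial}{\partial\gamma_i}\PP(D>0)=\phi(\gamma_i),\qquad \frac{\partial}{\partial\gamma_i}\phi(x)=\phi[x,\gamma_i].\label{eq:deriv}
\end{gather}
In particular $(x\phi(x))'=K(x,x)>0$ for $x\neq0$.
\end{lemma}

\begin{proof}
For $x>0$ both sides of \eqref{eq:extra} equal $\int_0^\infty e^{-u/x}f(-u)\,\dd u$, and the case $x<0$ is symmetric. Let $\mu_x$ be the law of $xZ$. Characteristic functions show that
\[
(x-y)\,\mu_x*\mu_y=x\mu_x-y\mu_y,\qquad y\,\partial_y\mu_y=\mu_y*\mu_y-\mu_y .
\]
The first identity gives \eqref{eq:K}. The second, with $y=\gamma_i$, turns \eqref{eq:extra} and \eqref{eq:K} into \eqref{eq:deriv}.
\end{proof}

\begin{lemma}\label{le:TP}
\begin{enumerate}[\rm(a)]
\item The function $\psi$ is convex on $\RR$.
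\item Let $D=\sum_ia_iX_i-T$ with positive $a_i$, under {\rm(G)} or {\rm(C)}. Then $\psi$ is strictly convex on $(0,\infty)$, and
\[
N(x,y):=\psi[x,y]-\psi[-b,y]>0\quad\text{for }x,y>0 .
\]
If $0<x<x_0$, then $N(x,y)/N(x_0,y)$ is nondecreasing in $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three facts from \citet{Kar68}. The density of a sum of independent exponential variables, with coefficients of either sign, is a P\'olya frequency function, that is, the kernel $f(u-v)$ is totally positive. The kernel $e^{uv}$ is totally positive. Composition of kernels preserves total positivity.

The laws $\mu_x$ for $x<0$, $x=0$ and $x>0$ are carried by $(-\infty,0)$, $\{0\}$ and $(0,\infty)$, respectively. By the second fact they form a totally positive family. Composing twice, and taking account of the reversal of one argument of $f$, we get
\begin{equation}\label{eq:RR}
\det\big(K(x_i,y_j)\big)_{i,j\le d}\le0\quad\text{for }d=2,3
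\end{equation}
whenever the $x_i$ and the $y_j$ are increasing. By \eqref{eq:K},
\[
K(x,y)/K(x,0)=1-y\phi(y)\psi[x,y].
\]
So \eqref{eq:RR} with the two columns $0$ and $y$ says that $\psi[x,y]$ is nondecreasing in $x$ for every $y\ne0$. This proves (a).

A convex analytic function on $(0,\infty)$ is strictly convex or affine. If $\psi$ were affine there, inversion of the Laplace transform would make $f(-u)$ a pure exponential for $u>0$. But under (C) it vanishes for $u>t$, and under (G) it is $e^{-u/b}$ times a polynomial of degree $n-1\ge1$. Hence $\psi$ is strictly convex there, and $N>0$.

Finally take \eqref{eq:RR} with rows $-b<x<x_0$ and columns $0<y<y'$. Divide each row by its first entry and subtract the first row from the others. This gives $N(x,y)N(x_0,y')\le N(x,y')N(x_0,y)$.
\end{proof}

Part (a) is also an instance of the Busemann-type inequality of \citet{Bal88}.

From now on, except in the proof of Theorem~\ref{th:Nash}, we take $D=\sum_{i=1}^ka_iX_i-T$ with $\ba\in(0,\infty)^k$. Put
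\begin{equation}\label{eq:hW}
\begin{gathered}
h=\sum_ia_i\phi(a_i),\qquad \beta(x)=-\frac{x\phi'(x)}{\phi(x)},\\
W(x)=\sum_i\frac{a_i\phi(a_i)}{x-a_i}-\frac{h}{x+b}=\frac1{x+b}\sum_i\frac{a_i(a_i+b)\phi(a_i)}{x-a_i}.
\end{gathered}
\end{equation}
Thus $h$ is the derivative of $G(s\ba)$ at $s=1$. By \eqref{eq:extra} and the continuity of $G$, both $h$ and $\phi(x)$, $x>0$, remain continuous when some, but not all, of the $a_i$ tend to zero. On $(0,\infty)$ we have $\beta<1$ by Lemma~\ref{le:identities}. Since $\beta$ has the sign of $\psi'$, Lemma~\ref{le:TP} gives
\begin{equation}\label{eq:single}
\beta(x)\ge0\quad\Longrightarrow\quad\beta(y)>0\ \text{ for all }y>x>0 .
\end{equation}

\begin{lemma}\label{le:ode}
We have $h=t\phi(-b)$ and, for $x>0$,
\begin{equation}\label{eq:euler}
x\phi'(x)+\sum_ia_i\phi[x,a_i]=\frac{t\phi(x)-h}{x+b}-\phi(x).
\end{equation}
Equivalently, $x\phi'+R\phi=W$ away from the $a_i$. Moreover
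\begin{equation}\label{eq:zero}
\sum_{i=1}^k(a_i+b)\phi(a_i)=\big(t+(k-1)b\big)\phi(0),
\end{equation}
and, for $x>0$, $(x+b)\phi(x)$ is a nonincreasing convex function of $w=1/(x+b)$.
\end{lemma}

\begin{proof}
Multiplying $x$, $\ba$ and $T$ by $s$ leaves $G$ unchanged and divides $\phi(x)$ by $s$. Multiplying $T$ alone by $s$ changes $G$ and $\phi(x)$, at $s=1$, at the rates $-t\phi(-b)$ and $-t\phi[x,-b]$. Under (G) this follows from \eqref{eq:deriv}. Under (C) it follows from $\phi(x)=x^{-1}\int_0^te^{-(t-u)/x}g(u)\,\dd u$, where $g$ is the density of $\sum a_iX_i$. Euler's relation now gives $h=t\phi(-b)$ and \eqref{eq:euler}.

Under (C), \eqref{eq:zero} is the identity $h=t\phi(0)$. Under (G), let $x\downarrow0$ in \eqref{eq:euler}. The equation shows that $x\phi'(x)$ has a limit, which must be zero because $\phi$ is bounded. This gives \eqref{eq:zero}.

By \eqref{eq:extra}, $x\phi(x)=\EE[e^{D/x};D\le0]$, which proves the last claim under (C). Under (G), by lack of memory, the law of $-D$ on $\{D\le0\}$ is a mixture of the laws of $b(Y_1+\dots+Y_j)$, $1\le j\le n$. Hence $(x+b)\phi(x)$ is a nonnegative combination of the functions $(1-bw)^{j-1}$.
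\end{proof}

We turn to the Hessian. Let $k\ge2$, put $z_i=a_i\phi(a_i)/h$, and give $\RR^k$ the inner product $\langle\ell,\ell'\rangle=\sum_iz_i\ell_i\ell_i'$. We say that $\ba$ moves with \emph{velocity} $\ell$ if $\dot a_i=a_i\ell_i$. By \eqref{eq:deriv}, $G$ then changes at the rate $h\langle\ell,1\rangle$, and $\log\phi(a_i)$ changes at the rate
\[
(\cD\ell)_i=\frac1{\phi(a_i)}\Big\{a_i\ell_i\phi'(a_i)+\sum_ja_j\ell_j\phi[a_i,a_j]\Big\}.
\]
The Hessian of $G$ at the vector $(a_i\ell_i)_i$ equals $h\langle\ell,\cD\ell\rangle$. A function $\ell(x)$ is identified with the vector $(\ell(a_i))_i$, and for a function we also set
\[
(\cD\ell)(x)=\frac1{\phi(x)}\Big\{x\ell(x)\phi'(x)+\sum_ja_j\ell(a_j)\phi[x,a_j]\Big\}.
\]
This is the rate of change of $\log\phi(x)$ when $x$ moves too, with $\dot x=x\ell(x)$.

Let $\alpha_1<\dots<\alpha_d$ be the distinct values of the $a_i$. By \eqref{eq:hW}, $(x+b)W(x)$ has exactly $d-1$ zeros $r_j\in(\alpha_j,\alpha_{j+1})$, and $W'(r_j)<0$. They are the solutions of $\langle\ell_r,1\rangle=0$, and Lemma~\ref{le:ode} gives
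\begin{equation}\label{eq:betaR}
\beta(r_j)=R(r_j).
\end{equation}
Let $\ell_*(x)=(x+b)/\sum_iz_i(a_i+b)$. A \emph{tie vector} at $\alpha_j$ is a vector with sum zero that is supported on $\{i:a_i=\alpha_j\}$.

\begin{lemma}\label{le:hessian}
The space $\{\ell:\langle\ell,1\rangle=0\}$ has an orthogonal basis made of $\ell_{r_1},\dots,\ell_{r_{d-1}}$ and tie vectors. A tie vector at $\alpha_j$ satisfies $\cD\ell=-\beta(\alpha_j)\ell$. As functions of $x$,
\begin{equation}\label{eq:eigen}
\cD\ell_{r_j}=1-\beta(r_j)-\beta(r_j)\ell_{r_j},\qquad \cD\ell_*=\mathrm{const}-\ell_* .
\end{equation}
As vectors,
\begin{equation}\label{eq:expand}
\ell_*+\sum_j\frac{\ell_{r_j}}{\|\ell_{r_j}\|^2}=1 .
\end{equation}
\end{lemma}

\begin{proof}
The $\ell_{r_j}$ are orthogonal because
\[
(r'-r)\ell_r\ell_{r'}=(r+b)\ell_r-(r'+b)\ell_{r'} .
\]
Tie vectors are orthogonal to all functions and span a space of dimension $k-d$. This gives the basis. The formula for a tie vector is immediate from the definition of $\cD$.

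For any function $\ell$, \eqref{eq:euler} gives
\[
\phi(x)\cD\ell(x)=\ell(x)\Big\{\frac{t\phi(x)-h}{x+b}-\phi(x)\Big\}+\sum_ia_i\,\ell[x,a_i]\big(\phi(a_i)-\phi(x)\big).
\]
For $\ell(x)=x+b$ the right side is $\phi(x)\{t-\sum_ia_i-(x+b)\}$. For $\ell=\ell_r$ with $W(r)=0$ we have $\ell[x,a_i]=(r+b)/((r-x)(r-a_i))$, so the last sum equals
\[
\frac{r+b}{r-x}\Big\{\frac{h-t\phi(x)}{r+b}+(1-R(r))\phi(x)\Big\}.
\]
Since $(r+b)/(r-x)=1+\ell_r(x)$, we obtain \eqref{eq:eigen}.

Finally $(x+b)\ell_r(x)=(r+b)\ell_r(x)-(x+b)$. Hence $\langle\ell_*,\ell_{r_j}\rangle=-\langle\ell_*,1\rangle=-1$, which gives \eqref{eq:expand}.
\end{proof}

Fix positive prices $p_1,\dots,p_k$, and let $\Gamma$ be the set of $\ba\in(0,\infty)^k$ for which $\phi(a_i)/p_i$ does not depend on $i$. These are the critical points of $G$ on the hyperplanes $\sum p_ia_i=c$, for all $c$. On $\Gamma$,
\begin{equation}\label{eq:critical}
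\phi(a_i)=hp_i/c,\qquad z_i=p_ia_i/c,\qquad a_i=a_j\ \Rightarrow\ p_i=p_j .
\end{equation}
Call a point of $\Gamma$ \emph{stable} if the Hessian on its hyperplane is negative definite, and \emph{semistable} if it is negative semidefinite. Let $\rho=\alpha_1$ if the smallest coordinate is repeated, and $\rho=r_1$ otherwise. By Lemma~\ref{le:hessian} and \eqref{eq:single}, the point is stable if and only if $\beta(\rho)>0$, and semistable if and only if $\beta(\rho)\ge0$.

When no $\beta(r_j)$ vanishes, define
\begin{equation}\label{eq:v}
v=\ell_*+\sum_j\frac{\ell_{r_j}}{\beta(r_j)\|\ell_{r_j}\|^2},\quad\text{so that}\quad \cD v=\mathrm{const}-\ell_*-\sum_j\frac{\ell_{r_j}}{\|\ell_{r_j}\|^2}.
\end{equation}
This velocity is analytic on each set of vectors $\ba$ with a given pattern of equal coordinates, and it preserves the pattern. By \eqref{eq:expand}, $(\cD v)_i$ does not depend on $i$, so the motion also preserves $\Gamma$. On $\Gamma$ it increases $\log c$ at the rate $\langle v,1\rangle=1$.

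The next lemma is the main step.

\begin{lemma}\label{le:fold}
Suppose that the smallest coordinate of $\ba$ is not repeated and that $\beta(r_1)=0$. If $\ba$ moves with velocity $\ell_{r_1}$, then $\beta(r_1)$ has a strictly positive derivative.
\end{lemma}

\begin{proof}
Write $r=r_1$. Both $R$ and $W$ vanish at $r$, so the rational function $\Pi=R/W$ is regular there. We first reduce the lemma to the inequality $\Pi'(r)<0$.

Consider a function $F(x)=\kappa+\kappa_0/(x+b)+\sum_i\kappa_ia_i/(x-a_i)$ with fixed coefficients. Under the given motion its value at the fixed point $r$ changes at the rate
\[
\dot F(r)=\sum_i\frac{\kappa_i\,ra_i\ell_r(a_i)}{(r-a_i)^2}=r\Big\{\frac{r+b}2F''(r)+F'(r)\Big\}.
\]
This applies to $R$. It also applies to $W$: by \eqref{eq:eigen} and $\langle\ell_r,1\rangle=0$, the coefficients $\phi(a_i)$ and $h$ all have logarithmic derivative $1$, so their variation contributes $W(r)=0$. The root moves at the rate $-\dot W(r)/W'(r)$. By \eqref{eq:betaR} the derivative of $\beta(r_1)$ is therefore
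\[
\frac{r(r+b)}2\Big\{R''(r)-\frac{R'(r)W''(r)}{W'(r)}\Big\}=r(r+b)W'(r)\Pi'(r).
\]
As $W'(r)<0$, it suffices to show that $\Pi'(r)<0$.

Suppose that $\Pi'(r)\ge0$. The only poles of $\Pi$ are $r_2,\dots,r_{d-1}$, and their residues $\beta(r_j)/W'(r_j)$ are negative by \eqref{eq:single}. At infinity $\Pi$ grows like a positive multiple of $x^2$. Thus $\Pi$ is a strictly convex quadratic plus a positive combination of the functions $1/(r_j-x)$, $j\ge2$. In particular $\Pi''>0$ and $\Pi'''\ge0$ on $[\alpha_1,\alpha_2]$. It follows that
\begin{equation}\label{eq:Picompare}
\Pi(r+y)>\Pi(r+y')\ge\Pi(r-y')\quad\text{for }y>y'>0,
\end{equation}
as long as the arguments lie in this interval. Comparing the residues of $R$ and $W$ also gives $\Pi(\alpha_j)=1/\phi(\alpha_j)>0$.

On $(\alpha_1,\alpha_2)$ factor $W(x)/x=(r-x)/q(x)$, where
\[
q(x)=C\,(x-\alpha_1)(\alpha_2-x)\cdot x(x+b)\prod_{j=2}^{d-1}\frac{\alpha_{j+1}-x}{r_j-x},\qquad C>0 .
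\]
The expression after the dot is positive and strictly increasing. The equation $W(r)=0$ gives
\[
\frac{\alpha_1(\alpha_1+b)\phi(\alpha_1)}{r-\alpha_1}\ge\frac{\alpha_2(\alpha_2+b)\phi(\alpha_2)}{\alpha_2-r}.
\]
Since $x\phi(x)$ increases, $\alpha_2-r>r-\alpha_1$. Hence
\begin{equation}\label{eq:qcompare}
q(r+y)>q(r-y)\quad\text{for }0<y<r-\alpha_1 .
\end{equation}

Define $y_+(s)$ and $y_-(s)$ for $s\ge0$ by
\[
s=\int_0^{y_\pm(s)}\frac{y\,\dd y}{q(r\pm y)} .
\]
The zeros of $q$ at $\alpha_1$ and $\alpha_2$ are simple, so these functions are well defined, and $r+y_+(s)\to\alpha_2$ and $r-y_-(s)\to\alpha_1$ as $s\to\infty$. By \eqref{eq:qcompare}, $y_+(s)>y_-(s)$ for $s>0$. Put $\Pi_\pm(s)=\Pi(r\pm y_\pm(s))$ and $\phi_\pm(s)=\phi(r\pm y_\pm(s))$. Then $\Pi_+>\Pi_-$ on $(0,\infty)$ by \eqref{eq:Picompare}.

In the variable $s$, the equation $x\phi'=W(1-\Pi\phi)$ of Lemma~\ref{le:ode} becomes
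\[
\phi_\pm'=\Pi_\pm\phi_\pm-1,\qquad\phi_\pm(0)=\phi(r).
\]
The functions $\phi_\pm$ are bounded and the functions $\Pi_\pm$ have positive limits. Therefore
\[
\phi(r)=\int_0^\infty\exp\Big(-\int_0^s\Pi_\pm(u)\,\dd u\Big)\dd s
\]
for both signs. This is incompatible with $\Pi_+>\Pi_-$.
\end{proof}

\begin{lemma}\label{le:local}
Let $\ba^0\in\Gamma$ be semistable but not stable, with budget $c_0$. Then $\ba^0$ is the limit, as $c\downarrow c_0$, of a continuous family of stable points with budget $c$. Moreover, in a neighborhood of $\ba^0$:
\begin{enumerate}[\rm(a)]
\item if the smallest coordinate of $\ba^0$ is not repeated, no point of $\Gamma$ has budget below $c_0$;
\item if it is repeated, no semistable point with the same pattern of equal coordinates as $\ba^0$ has budget below $c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Gamma$ is a level set of the map that sends $\ba$ to $(\log\phi(a_i))_i$ modulo constant vectors. The derivative of this map is $\cD$.

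(a) Here $\beta(r_1)=0$, while $\beta>0$ at the other roots and at all repeated coordinates. By Lemma~\ref{le:hessian}, the range of $\cD$ modulo constants contains the tie vectors, the $\ell_{r_j}$ with $j\ge2$, and $\ell_*$. By \eqref{eq:expand} it also contains $\ell_{r_1}$. So the derivative is onto, and $\Gamma$ is a smooth curve near $\ba^0$.

The velocity $\beta(r_1)v$ extends analytically to $\ba^0$, where it is a positive multiple of $\ell_{r_1}$. Its trajectory through $\ba^0$ therefore parametrizes this curve. Along the trajectory the derivative of $\log c$ is $\beta(r_1)$, which passes from negative to positive values by Lemma~\ref{le:fold}. Hence $c$ has a strict local minimum at $\ba^0$, and the points just after $\ba^0$ are stable.

(b) Here $\beta(\alpha_1)=0$ and all $\beta(r_j)$ are positive. Restrict the map to the vectors with the pattern of $\ba^0$. Its derivative is again onto, so among these vectors $\Gamma$ is locally the trajectory of $v$, along which $c$ increases.

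Let $\Lambda=\log\phi$. Along the trajectory, $\dot\Lambda(x)+xv(x)\Lambda'(x)=\cD v(x)$. Differentiate this identity in $x$ at $x=\alpha_1$ and $\ba=\ba^0$, where $\Lambda'=0$. The left side becomes the total derivative of $\Lambda'(\alpha_1)$ along the trajectory. The right side is negative by \eqref{eq:v}, because $\ell_*'>0$ and $\ell_{r_j}'>0$. So $\beta(\alpha_1)$ passes from negative to positive values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:face}]
If $|J|=1$ the face is a point and $c_J=0$. Otherwise relabel $J$ as $\{1,\dots,k\}$, with $k\ge2$.

\emph{Step 1: large budgets.} For $\bxi\in\cA_J(\bp,1)$,
\[
c^k\big(1-G(c\bxi)\big)=\frac1{\xi_1\cdots\xi_k}\int_{\RR_+^k}\exp\Big(-\sum_i\frac{u_i}{c\xi_i}\Big)\PP\Big(T\ge\sum_iu_i\Big)\dd\boldsymbol u .
\]
This shows that $G$ is analytic. As $c\to\infty$ the right side converges to $\EE[T^k]/(k!\,\xi_1\cdots\xi_k)$, with its derivatives, uniformly on compact sets. The limit has a positive definite Hessian, and its only critical point on the face is the minimum $\xi_i^*=1/(kp_i)$. Fix a compact convex neighborhood of $\bxi^*$ in the open face. For large $c$ it contains exactly one critical point of $G(c\,\cdot)$, which is stable and tends to $\bxi^*$.

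\emph{Step 2: continuation.} By the implicit function theorem, a stable point with budget $c_0$ continues uniquely to an analytic branch of stable points on a maximal interval $[c_0,\bar c)$. The branch is the trajectory of $v$. By \eqref{eq:betaR}, \eqref{eq:expand} and \eqref{eq:v} it satisfies \eqref{eq:flow}, with $0<R(r_j)=\beta(r_j)<1$.

For a smallest coordinate every term of \eqref{eq:flow} is positive. So $\min_ia_i/c$ is nondecreasing, and $\ba/c$ stays in a compact subset of the open face. If $\bar c<\infty$, the branch therefore has a semistable limit point $\bar\ba$ with budget $\bar c$. This point is not stable, since otherwise the branch would continue. By Lemma~\ref{le:local}(a), its smallest coordinate is repeated.

\emph{Step 3: the order of the coordinates.} Suppose first that the prices are distinct. By \eqref{eq:critical} no point of $\Gamma$ has a repeated coordinate. Hence $\bar c=\infty$, and the order of the coordinates is constant along the branch. By Step 1 it is the order of the numbers $1/p_i$.

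Now let the prices be arbitrary, and suppose that a stable point has $a_i<a_j$ and $p_i\le p_j$. Perturb the prices so that they are distinct and $p_i<p_j$. The stable point persists, with $a_i<a_j$, which we have just excluded. Together with \eqref{eq:critical}, this shows that every stable point has property (a).

It follows that $\bar c=\infty$ for all prices. Indeed, by (a) and \eqref{eq:critical}, both the points of the branch and $\bar\ba$ would have equal coordinates exactly where the prices are equal. This contradicts Lemma~\ref{le:local}(b).

\emph{Step 4: uniqueness.} By Lemma~\ref{le:local} and Steps 2 and 3, every semistable point with budget $c_0$ starts a continuous branch on $[c_0,\infty)$ that is stable for $c>c_0$. Two such branches agree for large $c$, by Steps 1 and 2. The set of $c>c_0$ where they agree is closed, and it is open by the implicit function theorem. So they agree on $[c_0,\infty)$. Thus each budget has at most one semistable point.

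Let $c_J$ be the infimum of the budgets that have one. It is finite by Step 1. For $c>c_J$ the point exists and is stable. Since local maximizers are semistable, it is the only local maximizer, and it has properties (a)--(c). For $c<c_J$ there is no local maximizer.

Suppose that there were one for $c=c_J>0$. It would be strict, because nearby points with the same value would also be local maximizers. But a strict local maximum yields a nearby local maximum for all budgets close to $c_J$, including smaller ones. This is a contradiction.
\end{proof}

To compare different faces put $\eta=\phi/h$, so that $\eta(a_i)=p_i/c$ on $\Gamma$. The next lemma uses an intermediate vector chosen to match a prescribed value, as in the proof of the crossing theorem of \citet[Theorem~1]{Yu17}. A tilde marks the quantities that belong to $\tilde\ba$.

\begin{lemma}\label{le:deform}
Let $a_1\ge\dots\ge a_l>0$ and $k<l$. Let $\tilde\ba=(\tilde a_1,\dots,\tilde a_k,0,\dots,0)$, where $\tilde a_i\ge a_i$ for all $i\le k$, with at least one strict inequality.
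\begin{enumerate}[\rm(a)]
\item If $G(\tilde\ba)=G(\ba)$, then $\tilde h<h$.
\item If $\tilde\eta(x_0)=\eta(x_0)$ for some $x_0>0$, then $\tilde\eta\le\eta$ on $(0,x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) take $F_1=G$ and $F_2=-\log h$. For (b) fix $x\in(0,x_0)$ and take $F_1=-\log\eta(x_0)$ and $F_2=-\log\eta(x)$. By \eqref{eq:deriv} and $h=t\phi(-b)$,
\[
\frac{\partial G}{\partial a_i}=\phi(a_i),\quad -\frac{\partial\log h}{\partial a_i}=\phi(a_i)\psi[-b,a_i],\quad -\frac{\partial\log\eta(x)}{\partial a_i}=\phi(a_i)N(x,a_i).
\]
By Lemma~\ref{le:TP}, at every positive vector we have $\partial_iF_1>0$, and the ratio $\partial_iF_2/\partial_iF_1$ is a nondecreasing function of $a_i$. In case (a) it is strictly increasing.

For $(u,s)\in[0,1]^2$ consider the vector with coordinates $a_i+u(\tilde a_i-a_i)$ for $i\le k$ and $(1-s)a_i$ for $i>k$. As a function of $(u,s)$, $F_1$ is continuous and has the same value at $(0,0)$ and $(1,1)$. Its derivative in $u$ is positive, and its derivative in $s$ is negative for $s<1$. So the two corners are joined by a level curve $u=u(s)$ of $F_1$ that is continuous, increasing, and smooth for $0<s<1$.

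Along this curve $\sum_i\dot a_i\,\partial_iF_1=0$, and every increasing coordinate is larger than every decreasing one. The monotonicity of the ratio gives $\sum_i\dot a_i\,\partial_iF_2\ge0$, with strict inequality in case (a).
\end{proof}

\begin{lemma}\label{le:nested}
If $k<l$ and $c>\max(c_k,c_l)$, then $a_i^{(k)}(c)>a_i^{(l)}(c)$ for all $i\le k$.
\end{lemma}

\begin{proof}
The claim holds for large $c$ by Theorem~\ref{th:face}(b). If it fails somewhere, take the largest budget $c$ at which it fails, and write $\ba=\ba^{(l)}(c)$ and $\tilde\ba=\ba^{(k)}(c)$. Then $\tilde a_i\ge a_i$ for all $i\le k$, and $\tilde a_j=a_j=:x_0$ for some $j\le k$. At least one inequality is strict, because the budgets are equal. By \eqref{eq:critical}, $\tilde\eta(x_0)=\eta(x_0)=p_j/c$. Lemma~\ref{le:deform}(b) gives $\tilde\eta\le\eta$ on $(0,x_0)$, and hence
\begin{equation}\label{eq:slopes}
\tilde\eta'(x_0)\ge\eta'(x_0).
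\end{equation}
Since $\ba$ is stable and $\rho\le a_{l-1}$, we also have $\eta'<0$ on $[a_{l-1},\infty)$.

Divide \eqref{eq:euler} by $h$ and take $x=x_0$. The right side is then the same for $\ba$ and $\tilde\ba$, so
\begin{equation}\label{eq:balance}
x_0\tilde\eta'(x_0)+\sum_{i\le k}\tilde a_i\tilde\eta[x_0,\tilde a_i]=x_0\eta'(x_0)+\sum_{i\le l}a_i\eta[x_0,a_i].
\end{equation}
We compare the two sums term by term, using Theorem~\ref{th:face}(a).
\begin{itemize}
\item Let $i\le k$ and $p_i<p_j$. The term on the right is $-\frac{p_j-p_i}{c}\,\frac{a_i}{a_i-x_0}$. The term on the left has $\tilde a_i$ in place of $a_i$. It is at least as large, since $\tilde a_i\ge a_i>x_0$.
\item Let $i\le k$ and $p_i=p_j$. Then $a_i=\tilde a_i=x_0$, and the term on the left is at least as large by \eqref{eq:slopes}.
\item Let $i\le k$ and $p_i>p_j$. Then $a_{l-1}\le a_i\le\tilde a_i<x_0$ and $\eta(a_i)=\tilde\eta(\tilde a_i)\le\eta(\tilde a_i)$. This forces $\tilde a_i=a_i$, so the two terms are equal.
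\item Let $i>k$. The term on the right is negative: either $p_i>p_j$ and $a_i<x_0$, or $a_i=x_0$ and $\eta'(x_0)<0$.
\end{itemize}
With \eqref{eq:slopes}, the left side of \eqref{eq:balance} is strictly larger than the right side, a contradiction.
\end{proof}

\begin{lemma}\label{le:lower}
For $k\ge2$ we have $c_k\ge L_k$.
\end{lemma}

\begin{proof}
Let $c>c_k$ and $\ba=\ba^{(k)}(c)$. We show that $c\ge L_k$. Stable points persist under small changes of the prices, so we may assume $p_1<\dots<p_k$. Then $r=r_1$ lies in $(a_k,a_{k-1})$, and $W(r)=0$ reads $\sum_ip_ia_i/(r-a_i)=c/(r+b)$. Hence
\begin{equation}\label{eq:low1}
\begin{aligned}
p_k(r+b)(1-R(r))&=tp_k-c+\sum_{i<k}(p_k-p_i)\frac{(r+b)a_i}{a_i-r}\\
&\ge tp_k-c+b\sum_{i<k}(p_k-p_i).
\end{aligned}
\end{equation}

Let $\chi(x)=K(x,r)$. This is the function $\phi$ of the enlarged vector $(\ba,r)$. It satisfies $\chi(0)=\phi(r)$ and, by \eqref{eq:K} and \eqref{eq:betaR}, $\chi(r)=(1-R(r))\phi(r)$. By Lemma~\ref{le:ode}, $(x+b)\chi(x)=F(1/(x+b))$ with $F$ nonincreasing and convex.

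Put $w_i=1/(a_i+b)$ and $\omega=1/(r+b)$, so that $w_1<\dots<w_{k-1}<\omega<w_k$. The equation $W(r)=0$ is equivalent to $\sum_iz_i/(w_i-\omega)=0$, and so
\[
\frac{z_k}{w_k-\omega}\ge\frac{z_{k-1}}{\omega-w_{k-1}} .
\]
Since $x\phi(x)$ increases, $z_k\le z_{k-1}$, and therefore $\omega\ge(w_{k-1}+w_k)/2$. It follows that $2F(\omega)\le F(w_{k-1})+F(w_k)$. Also $F(\omega)\le F(w_i)$ for $i\le k-2$. Now \eqref{eq:zero} for the enlarged vector gives $(k+1)F(\omega)\le(t+kb)\chi(0)$, that is,
\[
(r+b)(1-R(r))\le\frac{t+kb}{k+1}.
\]
Together with \eqref{eq:low1} this is $c\ge L_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
(a) Suppose that $p_i<p_j$ and $a_i<a_j$. Exchanging $a_i$ and $a_j$ preserves $G$ and lowers the cost, and scaling back to the budget then strictly increases $G$. So a maximizer is equivalent to one whose set of positive coordinates is $\{1,\dots,k\}$ for some $k$. This is a local maximizer on its open face, and Theorem~\ref{th:face} applies.

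(b) We may assume $l\ge2$. Let $M(c)$ be the maximum of $G$ over the allocations with budget $c$ that use only the first $l-1$ gladiators. For $c>c_l$ put
\[
\Delta(c)=G(\ba^{(l)}(c))-M(c).
\]
The derivative of the first term is $h/c$, with $h$ evaluated at $\ba^{(l)}(c)$. The function $M$ is the maximum of $G(c\bxi)$ over a compact set of $\bxi$, and $\partial_cG(c\bxi)$ is jointly continuous. By the theorem of \citet{Dan66}, each one-sided derivative of $M$ exists and equals $\tilde h/c$ for some maximizer $\tilde\ba$. By (a), applied to the first $l-1$ gladiators, we may take $\tilde\ba=\ba^{(k)}(c)$ with $k<l$.

If $\Delta(c)=0$, then Lemmas~\ref{le:nested} and \ref{le:deform}(a) give $\tilde h<h$. So both one-sided derivatives of $\Delta$ are positive at each of its zeros. Consequently $\Delta(c)\ge0$ implies $\Delta(c')>0$ for all $c'>c$. In view of (a), this proves (b).

(c) The first claim follows from (a) and (b). If a maximizer has $j\ge k\ge2$ positive coordinates, then $c>c_j\ge L_j\ge L_k$. So $\tau_k\ge L_k$.

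Now let $\ba^{(j)}(c)$ be a maximizer with $j<k$. Moving a small part of the budget to gladiator $j+1$ is not profitable, so \eqref{eq:extra} gives $\phi(0)\le hp_{j+1}/c$. By \eqref{eq:zero} and \eqref{eq:critical},
\begin{equation}\label{eq:entry}
\phi(0)=\frac hc\cdot\frac{c+b\sum_{i\le j}p_i}{t+(j-1)b}.
\end{equation}
Hence $c\le U_{j+1}\le U_k$, and so $\tau_k\le U_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:response}]
Use Proposition~\ref{pr:KLN}, and apply Theorems~\ref{th:face} and \ref{th:global} in case (G) with $t=c_B$, $b=c_B/n$ and $c=c_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Nash}]
Fix $\ba\in\cA(\bp,c_A)$, so that $\sum_ia_i\le c_B$. Let $\bb$ be a best response, and define $\phi$ from $D=\sum_ia_iX_i-\sum_jb_jY_j$. By Lemma~\ref{le:identities}, the first-order conditions give a number $\lambda>0$ such that $\phi(-b_j)\le\lambda$ for all $j$, with equality if $b_j>0$. Euler's relation gives $\sum_ia_i\phi(a_i)=\lambda c_B$. So $\phi(a_i)\ge\lambda$ for some $a_i>0$.

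Let $\bar b=\max_jb_j$. The convex function $\psi$ is at most $1/\lambda$ at both $-\bar b$ and $a_i$. It is not constant between these points, because $\phi$ is analytic on $(0,\infty)$ and tends to zero at infinity. Hence $\phi>\lambda$ on $(-\bar b,0]$. This excludes $b_j<\bar b$, so $\bb=\bb^*$.

Thus $\bb^*$ is strictly dominant, and $B$ plays it in every equilibrium. The other claims follow from Theorem~\ref{th:response}.
\end{proof}

\begin{remark}\label{re:many}
The bound of one local maximum per face is attained. Take unit prices and $m(t-b)/(m+1)<c<t-b$. At the center of a face with $k$ gladiators, where $a=c/k$, \eqref{eq:euler} gives
\[
(k+1)\beta(a)=\frac{(k+1)a-(t-b)}{a+b}>0,
\]
and \eqref{eq:entry} gives $\phi(0)<h/c$. So all $2^m-1$ centers are strict local maximizers on the closed simplex. The inequalities are strict, so these maximizers persist for nearby unequal prices.
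\end{remark}

\section{Monotonicity results}\label{se:monotonicity}

\subsection{Monotonicity of the allocations}

The proofs above give some comparisons that are of use to a coach.

\begin{corollary}\label{co:monotone}
Assume {\rm(G)} or {\rm(C)}. The following hold whenever the allocations involved exist.
\begin{enumerate}[\rm(a)]
\item In $\ba^{(k)}(c)$ a more talented active gladiator receives both more strength and a larger share of the budget than a less talented one.
\item The share $p_ka_k^{(k)}(c)/c$ of the last active gladiator is nondecreasing in $c$, with limit $1/k$.
\item When the optimum switches to a larger team at a given budget, every gladiator who was already active loses strength.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{th:face}(a), since the shares are proportional to $a_i\phi(a_i)$ and $x\phi(x)$ increases. Part (b) follows from Theorem~\ref{th:face}(b) and (c). Part (c) is Lemma~\ref{le:nested}.
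\end{proof}

\subsection{The optimal rank for correlated antennas}

Consider a MISO channel with unit noise power. Its gain $\boldsymbol g\in\mathbb C^m$ is a circularly symmetric complex Gaussian vector with mean zero and covariance $\Sigma$. Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\boldsymbol u_i$. The transmitter knows $\Sigma$ and chooses a positive semidefinite matrix $Q$ with $\tr Q\le c$. An outage at rate $\log(1+t)$ is the event $\boldsymbol g^*Q\boldsymbol g\le t$.

\begin{corollary}\label{co:miso}
Let $\ba^{(k)}$ and $\tau_k$ be as in case {\rm(C)} with $p_i=1/\sigma_i$. For $\tau_k<c<\tau_{k+1}$ the outage probability is minimized by
\[
Q=\sum_{i=1}^k\frac{a_i^{(k)}(c)}{\sigma_i}\,\boldsymbol u_i\boldsymbol u_i^* ,
\]
every minimizer has rank $k$, and the minimizer is unique if the $\sigma_i$ are distinct. The optimal rank is nondecreasing in the power $c$. For $k\ge2$ it is at least $k$ if $c\sigma_k>t$, and less than $k$ if $c\sigma_k<kt/(k+1)$.
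\end{corollary}

\begin{proof}
We recall the known reduction to \eqref{eq:problem}. Let $a_1\ge\dots\ge a_m$ be the eigenvalues of $H=\Sigma^{1/2}Q\Sigma^{1/2}$. Then $\boldsymbol g^*Q\boldsymbol g$ has the law of $\sum_ia_iX_i$. In the basis $(\boldsymbol u_i)$ the diagonal of $H$ is majorized by $\ba$, so summation by parts gives
\[
\tr Q=\sum_ip_iH_{ii}\ge\sum_ip_ia_i .
\]
Equality holds for $H=\operatorname{diag}(\ba)$. If the prices are distinct, equality forces $H_{ii}=a_i$ for all $i$, and comparing Frobenius norms shows that $H$ is diagonal. Now apply Theorem~\ref{th:global}.
\end{proof}

Thus an eigenmode is used if, with the whole power, its mean signal-to-noise ratio would exceed the target $t$. The $k$-th eigenmode, $k\ge2$, is not used if that ratio would fall short by more than a factor $1+1/k$. Neither test involves the other eigenvalues.

\section{Comments and extensions}\label{se:extensions}

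We assumed $n\ge2$ in order to make $\psi$ strictly convex. For $n=1$ we have $1-G(\ba)=\prod_i(1+a_i/b)^{-1}$, and \eqref{eq:problem} is the classical water-filling problem. There $t=b$, the bounds $L_k$ and $U_k$ coincide, and they give the exact entry budget. For larger teams the water-filling threshold is shifted by about $(t-b)p_k$. This is the cost of giving gladiator $k$ a strength equal to the mode of $T$.

The theorems also give a way to find the optimum. The calculation leading to \eqref{eq:entry} applies to any face. It shows that, for $c>U_k$, the problem with the first $k$ gladiators has no local maximizer on the boundary of its simplex, so that $\ba^{(k)}(c)$ is its only local maximizer. Starting there, one follows \eqref{eq:flow} toward smaller budgets, and then compares at most $m$ values. We have not bounded the running time of this procedure.

Two questions remain open. First, we do not know whether the thresholds $\tau_k$ are always distinct, that is, whether gladiators always enter one at a time. Second, our analysis of best responses needs a uniform opponent. Otherwise the directions that diagonalize the Hessian also change the opponent's strengths, and they are not available to one coach. For this reason Theorem~\ref{th:Nash} does not cover games in which both teams have unequal talents, or those in which team $A$ can be the stronger one.

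\end{document}
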